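# Limits of Singularity-Free Performance Tubes for Spacecraft Attitude Control under Disturbances of Unknown Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a singularity-free controller can hold the attitude of a rigid spacecraft in a tube of radius $\Delta$ around a reference, without any bound on the disturbance amplitude. Singularity-free means that the command is bounded and Lipschitz on bounded measurement records of finite length. The inertia is known, the state is measured exactly, and the torque is not limited. For disturbance classes locally modeled by a linear space of waveforms that contains the constants, one approximation modulus $E(\tau)$ gives the answer. A controller exists if and only if $E(\tau)>0$ for every $\tau$. At a large error rate $V$, the least possible command bound is $V/E(\Delta/V)$, up to absolute constants inside and outside $E$. A known bound on the $n$-th derivative of the disturbance, or an unknown linear exosystem of order $n$, costs $\Theta(nV^2/\Delta)$. For arbitrary finite sums of a bias and sinusoids from a known discrete spectrum, a controller exists exactly when the spectrum has Beurling–Malliavin density zero. In particular, none exists for all periodic disturbances of a known period. When the first derivative has a known bound, an explicit polynomial controller suffices.

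## I. Introduction

Imaging and servicing missions ask the attitude error to follow a designated transient and then remain small. Lei [1] expresses these requirements as a thin tube around a Reference Performance Function (RPF), and enforces the tube by Precisely-Assigned Performance (PAP) control. This paper asks how much must be known about the disturbance for such a guarantee to be possible.

Prescribed performance control [2] and funnel control [3] need no disturbance bound. Their commands, however, diverge at the edge of the envelope, so the control law ceases to exist if saturation lets the error reach that edge. Existing nonsingular designs give up something in exchange:

1. *The fixed tube.* The error may leave the envelope and return [4], or the envelope widens during saturation [5].
2. *The transient guarantee.* Deadzone-adapted disturbance suppression [6] gives an assignable ultimate error for every bounded disturbance, but its transient bound grows with the disturbance.
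3. *Independence of the amplitude.* The design in [7] keeps fixed bounds by using a known disturbance bound.

The PAP scheme aims to avoid the singularity while assuming a known bound only on the disturbance derivative. Yet the proof of [1, Theorem 2] chooses a gain $\delta_h$ from an all-time bound on the observer error, which includes the initial error $\|d(0)-\hat d(0)\|$. Amplitude information is therefore still used.

The closest converse results concern other questions. The least input that preserves an envelope under a *known* disturbance bound is studied in [7], [8]. The necessity of a gain that is singular in *time*, for prescribed-time regulation under a linear growth bound, is proved in [9]. We know of no earlier characterization of the disturbance classes for which the singularity in the *state* can be removed.

*Motivation and Contribution Statement:* We give this characterization for a known rigid body with exact measurements and unlimited torque.

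1. Theorem 1 is a lower bound on the gain of every singularity-free controller, including nonlinear and time-varying ones with arbitrary memory.
2. Theorem 2 constructs a controller that meets the bound, up to absolute constants, at any chosen sufficiently large rate. For linear waveform models, the two theorems give a necessary and sufficient condition (Corollary 1).
3. Theorem 3 removes the amplitude information from the setting of [1] with a polynomial law. The tube and the time to enter it are independent of the disturbance amplitude and the initial angular velocity.
4. Theorem 4 evaluates the condition and the optimal gain for derivative bounds, unknown exosystems and known spectra.

Several ingredients have earlier sources. Raising a gain at a sequence of error thresholds goes back to Miller and Davison [10], and injected test signals are standard in active fault detection [11]. The polynomial law has the generalized super-twisting structure of [12], and we analyze it by a change of time as in [13]. The Appendix uses Jackson-type smoothing and Ingham's product multiplier [14].

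*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are function norms. The quaternion product is $\otimes$, the cross-product matrix is $x^\times$, and $e_1=[1,0,0]^T$. The Fourier transform is $\hat f(\nu)=\int f(t)e^{-i\nu t}dt$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

## II. Preliminaries

A *waveform set* $\mathcal M$ is a nonempty set of continuous real functions on $[0,1]$ that is closed under multiplication by real scalars. For $0<\tau\le1$, its *probing modulus* is

$$
E(\tau)=\sup_{\|b\|_\infty\le1}\ \inf_{m\in\mathcal M}\ \max_{0\le t\le\tau}\left|\int_0^t(b+m)\right|. \tag{1}
$$

This is the largest change of rate that a unit test acceleration can force within time $\tau$, whichever waveform opposes it. The function $E$ is nondecreasing, and $E(\tau)\le\tau$.

**Lemma 1.** *Let $0<\tau\le1$.*

*(a) If a smooth real $\psi\ne0$ is supported in $[0,\tau]$ and $\int\psi m=0$ for all $m\in\mathcal M$, then $E(\tau)\ge\|\psi\|_1/\|\dot\psi\|_1$.*

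*(b) Let $\nu_1,\dots,\nu_n$ be a real multiset, symmetric about zero, with $|\nu_j|\le n/(12\tau)$. If $\mathcal M$ contains all real solutions of $\prod_j(d/dt-i\nu_j)m=0$, then $E(\tau)\le C_0\tau/n$ for an absolute constant $C_0$.*

*(c) If every $m\in\mathcal M$ solves a homogeneous linear differential equation of order $n$ with constant coefficients, which may depend on $m$, then $E(\tau)\ge\tau/(63n)$.*

*(d) If $\beta>1$ and $\mathcal M$ is spanned by $1$, $\cos(k^\beta t)$ and $\sin(k^\beta t)$ for $k=1,2,\dots$, then $E(\tau)\asymp\tau^{\beta/(\beta-1)}$, with constants depending only on $\beta$.*

The proof is in the Appendix.

For a set $\Sigma\subset\mathbb R$ without finite accumulation points, the Beurling–Malliavin density $D^*(\Sigma)$ is the supremum of those $D\ge0$ for which there are disjoint bounded intervals $I_j$ with

$$
\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty,\qquad \#(\Sigma\cap I_j)\ge D|I_j|.
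$$

**Lemma 2** (Beurling and Malliavin [15]). *The supremum of the lengths $T$ for which $\{e^{i\lambda t}:\lambda\in\Sigma\}$ is complete in $L^2(0,T)$ equals $2\pi D^*(\Sigma)$. The supremum is taken to be zero if there is no such $T$.*

## III. Problem Formulation

### A. System Modeling

We use the attitude error model of [1]:

$$
\dot q_e=\tfrac12q_e\otimes\omega_e,\qquad J\dot\omega_e=\Omega_e+u+d.
$$

Here $q_e=(q_{ev},q_{e0})$ is the unit error quaternion, $u$ is the torque and $d$ is the disturbance. The coupling term is

$$
\Omega_e=J\omega_e^\times C(q_e)\omega_d-JC(q_e)\dot\omega_d-\omega_s^\times J\omega_s,
$$

where $\omega_s=\omega_e+C(q_e)\omega_d$ and $C(q)x=q^{-1}\otimes x\otimes q$.

**Assumption 1.** The inertia $J=J^T>0$ is known, and $(q_e,\omega_e)$ is measured exactly. The desired rate $\omega_d$ and its derivative are known and bounded. The torque is not limited.

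**Assumption 2.** The RPF $\rho(t)\in\mathbb R^3$ is $C^2$, vanishes after the assigned settling time, and satisfies $\|\rho\|^2\le1-\mu^2$ for some $\mu>0$.

Put $q_r=(\rho,\sqrt{1-\|\rho\|^2})$ and define $\omega_r$ by $\dot q_r=\frac12q_r\otimes\omega_r$. Introduce

$$
p=(p_v,p_0)=q_r^{-1}\otimes q_e,\qquad v=\omega_e-C(p)\omega_r,\qquad \delta=J^{-1}d.
$$

Any torque can be written uniquely as

$$
u=-\Omega_e+J\big(a+C(p)\dot\omega_r-v^\times C(p)\omega_r\big). \tag{2}
$$

Differentiation then gives

$$
\dot p=\tfrac12p\otimes v,\qquad \dot v=a+\delta. \tag{3}
$$

We call $a$ the *command*. By (2), $\|u-Ja\|\le c(1+\|v\|^2)$, where $c$ depends only on $J$ and the reference. Also $\dot p_v=F(p)v$, where $F(p)=\frac12(p_0I+p_v^\times)$ has norm $\frac12$.

The disturbance $\delta$ belongs to a known class $\mathcal D$ of bounded continuous functions on $[0,\infty)$. The class need not have a common bound. We describe it in two ways.

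- A waveform set $\mathcal M$ is an *inner model* of $\mathcal D$ if it is a linear space containing the constants, and every element of $\mathcal M^3$ is the restriction to $[0,1]$ of a member of $\mathcal D$.
- It is an *outer model with residual $r\ge0$* if, for every $\delta\in\mathcal D$ and $t_0\ge0$, some $m\in\mathcal M$ satisfies $|\delta_1(t_0+t)-m(t)|\le r$ on $[0,1]$. Only the first component $\delta_1$ will be needed.

### B. Tracking Performance Constraint

Let $\theta=2\arccos p_0\in[0,2\pi]$. It is twice the spherical distance from $p$ to the identity, so $|\dot\theta|\le\|v\|$ almost everywhere. For $0<\theta<2\pi$,

$$
\dot\theta=p_v^Tv/\|p_v\|,\qquad \|p_v\|=\sin(\theta/2). \tag{4}
$$

Fix $0<\Delta\le1$. The *tube* is the set $\theta<\Delta$.

The tube of [1] is expressed through $s=q_{ev}-\rho$. We have $\|q_e-q_r\|=2\sin(\theta/4)\in[\theta/\pi,\theta/2]$. If $q_{e0}\ge0$, then also $|q_{e0}-q_{r0}|\le2\|s\|/\mu$, and hence

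$$
2\|s\|\le\theta\le10\|s\|/\mu.
$$

The two tubes are thus equivalent up to constants. The left inequality always holds, so $\Delta=2\Delta_e$ enforces the constraint $\|s\|<\Delta_e$ of [1].

### C. Control Objective

A *record* is a continuous signal $y=(p,v)$ with values in $S^3\times\mathbb R^3$. A *controller* is a map $a(t)=\mathcal K(t,y)$ that is measurable in $t$ and depends only on $y|_{[0,t]}$.

**Definition 1.** A controller is *singularity-free* if, for all $T,V>0$, it is bounded and Lipschitz in $y|_{[0,t]}$ for the supremum norm, uniformly over $t\le T$ and over records with $\|v\|\le V$ on $[0,t]$. Its *gain* is

$$
\Gamma_{\mathcal K}(V)=\sup\big\{\|\mathcal K(t,y)\|:\ t\le1,\ \max\nolimits_{[0,t]}\|v\|\le V\big\}.
$$

Globally defined smooth static laws, linear observers, delays and periodic sampling all fit this definition. Barrier laws do not.

The definition covers records that the nominal loop never produces, because a saturated loop can produce them. Every smooth record that obeys the kinematics on $[0,T]$ is the motion of a spacecraft with saturated actuators under some bounded disturbance.

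For a singularity-free controller, Picard iteration gives a unique maximal solution of (3). The solution continues as long as $v$ stays bounded.

**Definition 2.** A controller *holds the tube for $\mathcal D$* if the following is true for every $\delta\in\mathcal D$, every $\theta(0)\le\Delta/2$ and every $v(0)$. The solution exists on $[0,\infty)$, the signals $v$ and $a$ are bounded, and $\theta(t)<\Delta$ for all $t$.

The objective is to decide whether a singularity-free controller holds the tube. If so, we seek the infimum $\Gamma^*(V)$ of $\Gamma_{\mathcal K}(V)$ over all such controllers.

## IV. Singularity-Free Control Schemes

### A. Main Structure and Logic

A singularity-free controller cannot raise its command without limit merely because the attitude approaches the edge of the tube. It can do so only as the measured rate grows. The dangerous disturbance is therefore one that cancels the command and moves the attitude out at a moderate rate.

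To prevent this, we fill the outer half of the tube with infinitely many thin shells, each with two functions:

- In a *probing ring*, the controller injects a signal that no admissible disturbance can cancel. Crossing this ring forces the peak rate up to the next level, which permits a larger gain.
- In a *quiet ring*, the controller only brakes. A bounded disturbance can push the attitude across only finitely many quiet rings.

### B. Probing Controller

Let $\mathcal M$ be an outer model with residual $r$, and suppose $E(\tau)>0$ for all $\tau\in(0,1]$. Choose a design rate $V_0\ge\max\{\Delta,\sqrt{r\Delta}\}$. For $k\ge1$, set

$$
V_k=2^kV_0,\qquad \theta_k=\Delta-\frac{\Delta}{2k},\qquad w_k=\frac{\Delta}{8k(k+1)},\qquad \tau_k=\frac{w_k}{2V_k}.
$$

Then $\theta_1=\Delta/2$ and $\theta_{k+1}=\theta_k+4w_k$.

*1) Rings.* The $k$-th quiet ring is $[\theta_k,\theta_k+w_k]$. The $k$-th probing ring is $[\theta_k+2w_k,\theta_k+3w_k]$. Let $\chi_k(\theta)$ equal $1$ on the probing ring, vanish outside $(\theta_k+w_k,\theta_{k+1})$, and be linear in between. The supports of the $\chi_k$ are disjoint, and every $\chi_k$ vanishes on every quiet ring.

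*2) Brake.* Define

$$
P(t)=\max\Big\{V_0,\max_{[0,t]}\|v\|\Big\},\qquad \ell(P)=2+\log_2\frac P{V_0},\qquad L(P)=\frac{16P\,\ell(P)^2}{\Delta},
$$

$$
z=v+V_0p_v,\qquad a_0=-V_0F(p)v-L(P)z.
$$

*3) Probes.* Choose a smooth $b_k$, supported in $(0,\tau_k)$, with $|b_k|\le1$ and

$$
\inf_{m\in\mathcal M}\max_{t\le\tau_k}\left|\int_0^t(b_k+m)\right|\ge\tfrac12E(\tau_k). \tag{5}
$$

A smooth choice exists because the left side is 1-Lipschitz in $b_k$ for the $L^1$ norm. Extend $b_k$ with period $\tau_k$. Put

$$
A_k=\frac{24V_k}{E(\tau_k)},\qquad \eta_k(P)=\min\Big\{1,\max\Big\{0,\frac{2P}{V_{k-1}}-1\Big\}\Big\}.
$$

The controller is

$$
a=a_0+\sum_{k\ge1}\chi_k(\theta)\,\eta_k(P)\,A_kb_k(t)\,e_1. \tag{6}
$$

### C. Polynomial Controller

If $\|\dot\delta\|\le\xi$ with $\xi$ known, as in [1], no probe is needed. Let $\varphi(x)=x+x^3$. Choose $\kappa,K>0$ such that

$$
\frac{63}{K}+\frac{6\xi}{\kappa K^2}<\frac\Delta2. \tag{7}
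$$

For this controller put $z=v+5\kappa p_v$, and for $i=1,2,3$ use

$$
a_i=-5\kappa\,(F(p)v)_i-2K\varphi(z_i)-\hat\delta_i,\qquad
\dot{\hat\delta}_i=K^2\varphi'(z_i)\varphi(z_i). \tag{8}
$$

The estimate $\hat\delta$ starts from any fixed value. Neither (6) nor (8) inverts the kinematic Jacobian.

## V. Performance Analysis

### A. A Lower Bound for Every Singularity-Free Controller

**Theorem 1.** *Let $\mathcal M$ be an inner model of $\mathcal D$, and let $\mathcal K$ be singularity-free. Take $V\ge4\Delta$ and $\tau=4\Delta/V$, and suppose*

$$
11\,\Gamma_{\mathcal K}(V)\,E(\tau)\le V. \tag{9}
$$

*Then for some $\delta\in\mathcal D$, the solution from $\theta(0)=0$, $v(0)=0$ satisfies $\|v\|\le V$ on $[0,\tau]$ and $\theta(\tau)\ge\Delta$.*

*Proof.* We construct a disturbance that nearly cancels the command it provokes. Write $\Gamma=\Gamma_{\mathcal K}(V)$. Let $\mathcal G$ be the set of $\Gamma$-Lipschitz maps $g:[0,\tau]\to\mathbb R^3$ with $g(0)=0$. It is convex, and it is compact in the supremum norm.

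*Step 1: A continuous choice of cancelling waveform.* Applying (1) to each component of $g\in\mathcal G$ gives

$$
\inf_{m\in\mathcal M^3}\Big\|g+\int_0^{\cdot}m\Big\|_\infty\le\sqrt3\,\Gamma E(\tau)\le\frac{\sqrt3}{11}V<\frac V6.
$$

Hence the open sets $\{g:\|g+\int_0^\cdot m\|_\infty<V/6\}$ cover $\mathcal G$. Take a finite subcover, indexed by $m_1,\dots,m_N$, and a subordinate partition of unity $\pi_1,\dots,\pi_N$. The function $m_g=\sum_j\pi_j(g)m_j$ lies in $\mathcal M^3$ and depends continuously on $g$. By convexity of the norm,

$$
\Big\|g+\int_0^\cdot m_g\Big\|_\infty<V/6. \tag{10}
$$

*Step 2: A fixed point.* Let $v^*(t)=\frac{5Vt}{6\tau}e_1$, and define

$$
v_g=v^*+g+\int_0^\cdot m_g.
$$

By (10), $\|v_g\|\le V$. Let $p_g$ solve $\dot p_g=\frac12p_g\otimes v_g$ from the identity, and put

$$
\Phi(g)(t)=\int_0^t\mathcal K\big(t',(p_g,v_g)\big)\,dt'.
$$

The integrand has norm at most $\Gamma$, so $\Phi$ maps $\mathcal G$ into itself. It is continuous by Definition 1. Schauder's theorem gives a $g$ with $g=\Phi(g)$. For this $g$,

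$$
\dot v_g=\mathcal K\big(t,(p_g,v_g)\big)+(\dot v^*+m_g).
$$

Since $\dot v^*$ is constant, $\dot v^*+m_g$ lies in $\mathcal M^3$ and extends to some $\delta\in\mathcal D$. Thus $(p_g,v_g)$ is the closed-loop solution for this $\delta$.

*Step 3: Exit from the tube.* Let $p^*$ be driven by $v^*$ from the identity. Its angle at time $\tau$ is $5V\tau/12=5\Delta/3$. Moreover,

$$
\frac d{dt}\big(p_g\otimes p^{*-1}\big)=\tfrac12\,p_g\otimes(v_g-v^*)\otimes p^{*-1}.
$$

The angle between $p_g$ and $p^*$ is therefore at most $V\tau/6=2\Delta/3$. The triangle inequality gives $\theta(\tau)\ge\Delta$. ∎

**Remark 1.** The proof uses only boundedness and continuity of $\mathcal K$, and only on records with $\theta\le7\Delta/3$. If $E(\tau)=0$, the tolerance in (10) can be made arbitrarily small. In that case it is enough that $\mathcal K$ be bounded and continuous near the single record $(p^*,v^*)$.

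**Remark 2.** For the space of constants, subtracting the mean of $b$ in (1) gives $E(\tau)\le\tau/2$. Holding the tube against all constant disturbances therefore requires $\Gamma_{\mathcal K}(V)>V^2/(22\Delta)$ for all $V\ge4\Delta$. No tuning of a linear observer, combined with a command of linear growth in $v$, can achieve this.

### B. Invariance of the Tube under the Probing Controller

**Theorem 2.** *Let $\mathcal M$ be an outer model of $\mathcal D$ with residual $r$ and with $E(\tau)>0$ on $(0,1]$. Let $V_0\ge\max\{\Delta,\sqrt{r\Delta}\}$. Then (6) is singularity-free and holds the tube for $\mathcal D$. Its gain satisfies*

$$
\Gamma_{\mathcal K}(V_0)\le\frac{51V_0}{E\big(\Delta/(64V_0)\big)},\qquad
\Gamma_{\mathcal K}(V)\le\frac{97V}{E\big(\Delta/(96\,\ell(V)^2V)\big)}\quad(V\ge V_0). \tag{11}
$$

*These command bounds hold at all times, not only for $t\le1$.*

*Proof.*

*Step 1: Regularity and gain.* Since $\|z\|\le2P$,

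$$
\|a_0\|\le P^2/2+2PL(P)\le33P^2\ell(P)^2/\Delta. \tag{12}
$$

Suppose $P\le V$. If $\eta_k(P)\ne0$, then $V_k<4V$, that is, $k<\ell(V)$. Only finitely many terms of (6) are then present. Each is bounded and Lipschitz in the record, so (6) is singularity-free.

Put $\tau=\Delta/(96\,\ell(V)^2V)$. For the indices present, $k(k+1)\le\frac32\ell(V)^2$. Hence $\tau_k\ge\tau$ and $A_k\le96V/E(\tau)$. At most one probe acts at a time, and (12) gives $\|a_0\|\le V/\tau\le V/E(\tau)$. This proves the second bound in (11).

For $V=V_0$, only $k=1$ is present, and $\tau_1=\Delta/(64V_0)$. Then $A_1=48V_0/E(\tau_1)$ and $\|a_0\|\le132V_0^2/\Delta\le3V_0/E(\tau_1)$. This proves the first bound.

*Step 2: Crossing a probing ring raises the peak rate.* Consider a maximal solution with $\theta(0)\le\Delta/2$. We claim that for all $k\ge1$,

$$
\theta(t)\ge\theta_k\quad\Longrightarrow\quad P(t)\ge V_{k-1}. \tag{13}
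$$

This is immediate for $k=1$. Assume it for $k$, and suppose that $\theta(t)\ge\theta_{k+1}$ but $P(t)<V_k$.

Before time $t$, there is an interval on which $\theta$ stays in the $k$-th probing ring and crosses it. Since $|\dot\theta|\le V_k$, this interval has length at least $w_k/V_k=2\tau_k$. It therefore contains a full period $[t_0,t_0+\tau_k]$, with $t_0$ a multiple of $\tau_k$.

On this period $\chi_k=1$, and $\eta_k=1$ by the induction hypothesis. Also $\ell(P)^2\le(k+2)^2\le\frac92k(k+1)$, so (12) gives $\|a_0\|\le19V_k^2/w_k$.

Choose $m\in\mathcal M$ within $r$ of $\delta_1(t_0+\cdot)$, and note that $r\tau_k\le V_k/32$. Integrating the first component of $\dot v=a+\delta$ gives, for $t'\le\tau_k$,

$$
\left|\int_0^{t'}(A_kb_k+m)\right|\le2V_k+\frac{19V_k^2}{w_k}\tau_k+r\tau_k<12V_k.
$$

But $m/A_k\in\mathcal M$, so by (5) the maximum of the left side is at least $A_kE(\tau_k)/2=12V_k$. This contradiction proves (13).

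*Step 3: Some quiet ring is never crossed.* Let $\bar\delta=\|\delta\|_\infty$, and choose $k$ so large that

$$
L(V_{k-1})\,V_0\sin(\Delta/4)\ge\bar\delta. \tag{14}
$$

Suppose $\theta$ reaches $\theta_k+w_k$. Then on some interval $[t_1,t_2]$ it stays in the $k$-th quiet ring and crosses it outward.

Put $P_1=P(t_1)$ and $L_1=L(P_1)$. By (13), $P_1\ge V_{k-1}$. Hence $\ell(P_1)\ge k+1$ and $L_1>2P_1/w_k$.

On $[t_1,t_2]$ we have $\dot z=-L(P)z+\delta$ and $L(P)\ge L_1$, so

$$
\|z(t)\|\le2P_1e^{-L_1(t-t_1)}+\bar\delta/L_1.
$$

By (4) and (14),

$$
\dot\theta\le-V_0\sin(\theta/2)+\|z\|\le2P_1e^{-L_1(t-t_1)}.
$$

Integration gives $w_k\le2P_1/L_1<w_k$, a contradiction. Thus $\theta<\theta_k+w_k<\Delta$ throughout the interval of existence.

*Step 4: Boundedness.* By Step 3, only finitely many probes ever act. Hence $\dot z+L(P)z$ is bounded, while $L(P)\ge L(V_0)>0$. It follows that $z$ and $v$ are bounded. The solution therefore exists for all time, and $a$ is bounded by Step 1. ∎

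**Corollary 1.** *Let $\mathcal M$ be both an inner model of $\mathcal D$ and an outer model with residual $r$. A singularity-free controller that holds the tube exists if and only if $E(\tau)>0$ for all $\tau\in(0,1]$. In that case, for $V\ge\max\{4\Delta,\sqrt{r\Delta}\}$,*

$$
\frac{V}{11\,E(4\Delta/V)}\ \le\ \Gamma^*(V)\ \le\ \frac{51\,V}{E\big(\Delta/(64V)\big)}. \tag{15}
$$

*Proof.* If $E(\tau)=0$ for some $\tau$, then every singularity-free controller satisfies (9) with $V=4\Delta/\tau$, and so fails. Otherwise, Theorem 2 with $V_0=V$ gives existence and the upper bound. Theorem 1 gives the lower bound. ∎

### C. Attractivity of the Tube under the Polynomial Controller

**Theorem 3.** *The law (8) is singularity-free. Suppose that (7) holds, that $\delta$ is bounded, and that $\|\dot\delta\|\le\xi$. Then for every $\theta(0)\le\pi$, $v(0)$ and $\hat\delta(0)$, all signals are bounded and*

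$$
\theta(t)<\theta(0)e^{-\kappa t}+\Delta/2\qquad(t\ge0). \tag{16}
$$

*In particular, (8) holds the tube. Every such solution lies in the tube for $t\ge\kappa^{-1}\ln(2\pi/\Delta)$.*

The condition $\theta(0)\le\pi$ only fixes the sign of the initial quaternion.

*Proof.* The command is a polynomial in the record plus the integral of another polynomial, so it is singularity-free.

*Step 1: Linearization by a change of time.* Fix an axis and drop its index. Put

$$
\zeta=\varphi(z),\qquad x=\frac{\delta-\hat\delta}{K},\qquad d\sigma=K\varphi'(z)\,dt.
$$

Since $\dot z=K(x-2\zeta)$, we obtain

$$
\frac{d\zeta}{d\sigma}=x-2\zeta,\qquad \frac{dx}{d\sigma}=-\zeta+f,\qquad f=\frac{\dot\delta}{K^2\varphi'(z)}.
$$

Here $|f|\le\varepsilon:=\xi/K^2$. This linear system is Hurwitz, so $\zeta$ and $x$ are bounded. All signals are therefore bounded, and the solution exists for all time.

The impulse response from $f$ to $\zeta$ is $\sigma e^{-\sigma}$, which has integral $1$. Thus, for constants $A,B$ determined by the initial data,

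$$
|\zeta-h|\le\varepsilon,\qquad h(\sigma)=(A+B\sigma)e^{-\sigma}.
$$

*Step 2: An integral bound independent of $A$ and $B$.* Let $G(w)=\min\{w,w^{-1/3}\}$, with $G(0)=0$. Then $G\le1$ and $\int_0^\infty G(w)\,dw/w=4$. Consequently, on any interval where $d\ln|h|/d\sigma\le-c<0$, we have $\int G(|h|)\,d\sigma\le4/c$.

If $B\ne0$, put $\sigma_0=-A/B$, so that $d\ln|h|/d\sigma=(\sigma-\sigma_0)^{-1}-1$. This is at most $-1$ for $\sigma<\sigma_0$, and at most $-\frac12$ for $\sigma>\sigma_0+2$. Hence

$$
\int_0^\infty G(|h|)\,d\sigma\le4+2+8=14.
$$

If $B=0$, the integral is at most $4$.

Let $S$ be the set of times where $|h|>2\varepsilon$. Outside $S$, we have $|z|\le|\zeta|\le3\varepsilon$. On $S$, we have $|h|/2\le|\zeta|\le3|h|/2$. Moreover, $|z|\le|\zeta|$ and $|z||\zeta|^{1/3}\le1+z^2\le\varphi'(z)$. So on $S$,

$$
\frac{|z|}{\varphi'(z)}\le G(|\zeta|)\le\tfrac32G(|h|).
$$

It follows that $\int_S|z|\,dt\le21/K$.

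*Step 3: The attitude.* Combining the three axes gives $\|z\|\le6\varepsilon+g(t)$, where $g\ge0$ and $\int_0^\infty g\le63/K$.

While $\theta\le4$, we have $\sin(\theta/2)\ge\theta/5$. Then (4) gives $\dot\theta\le-\kappa\theta+\|z\|$ almost everywhere, and so

$$
\theta(t)\le\theta(0)e^{-\kappa t}+6\varepsilon/\kappa+63/K.
$$

By (7), the right side is less than $\pi+\frac12<4$. The estimate therefore holds for all time, and (16) follows. ∎

### D. Discussion of Parameters and Scope

The design rate $V_0$ selects where the probing controller is optimal in the sense of (15). At larger rates, the same controller loses a squared logarithm inside $E$. We do not know whether one controller can avoid this loss at all rates. The probing controller establishes attainability and is not meant as a flight design.

The polynomial controller is simpler, but its gain grows like $V^5$, above the optimal order. Its parameter $\kappa$ sets the entry time, and (7) then determines $K$ from $\xi$ and $\Delta$.

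Two restrictions should be kept in mind. With limited torque, no controller holds a tube against all amplitudes, and Definition 1 then ensures only that the command remains well defined. Also, Theorem 1 uses continuity in the record, so it makes no claim about discontinuous or hybrid laws.

## VI. Examples and Analysis

Consider three kinds of prior knowledge, none of which bounds the amplitude.

- $\mathcal D_n^{\rm der}$ consists of the bounded $\delta$ with $\|\delta^{(n)}\|\le\xi$, where $\xi>0$ is known. The case $n=1$ is the assumption of [1].
- $\mathcal D_n^{\rm exo}$ consists of the bounded $\delta$ whose components solve a homogeneous linear differential equation of order $n$ with unknown constant coefficients.
- $\mathcal D_\Lambda$ consists of all finite sums of a constant and sinusoids with frequencies in a known set $\Lambda\subset(0,\infty)$ without finite accumulation points. The number of terms and their vector coefficients are arbitrary.

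**Theorem 4.** *Let $V\ge4\Delta$. For $\mathcal D_n^{\rm der}$, let also $V\ge\sqrt{\xi\Delta}$.*

1. *For both $\mathcal D_n^{\rm der}$ and $\mathcal D_n^{\rm exo}$, a singularity-free controller holds the tube, and $\Gamma^*(V)\asymp nV^2/\Delta$ with absolute constants.*
2. *For $\mathcal D_\Lambda$, such a controller exists if and only if $D^*(\{0\}\cup\Lambda\cup-\Lambda)=0$.*
3. *For $\Lambda=\{k^\beta:k=1,2,\dots\}$ with $\beta>1$, we have $\Gamma^*(V)\asymp V(V/\Delta)^{\beta/(\beta-1)}$, with constants depending only on $\beta$.*

*Proof.* 1) By Taylor's theorem, the polynomials of degree less than $n$ form an outer model of $\mathcal D_n^{\rm der}$ with residual $\xi$.

They also form an inner model. Multiply such a polynomial by $\chi(t/T)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The product is bounded, and its $n$-th derivative is $O(1/T)$ as $T\to\infty$.

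Lemma 1(b), with all $\nu_j=0$, and Lemma 1(c) give $E(\tau)\asymp\tau/n$. Now apply (15).

For $\mathcal D_n^{\rm exo}$, the set of all solutions of all equations of order $n$ is an outer model with residual $0$. Theorem 2 and Lemma 1(c) give existence and the upper bound.

An inner model is spanned by the constants and the sinusoids at $\lfloor(n-1)/2\rfloor$ distinct frequencies in $(0,1/12]$. Its dimension is at least $n/2$. Theorem 1 and Lemma 1(b) give the lower bound.

2) Put $\Sigma=\{0\}\cup\Lambda\cup-\Lambda$. The real trigonometric sums with spectrum in $\Sigma$ form both an inner and an outer model, with residual $0$.

If $D^*(\Sigma)>0$, Lemma 2 shows that these sums are dense in $L^2(0,\tau)$ for some $\tau\le1$. Then $E(\tau)=0$.

If $D^*(\Sigma)=0$, then for each $\tau$ there is a nonzero real $\psi_0\in L^2(0,\tau/2)$ whose Fourier transform vanishes on $\Sigma$. Convolve $\psi_0$ with a nonzero smooth real function supported in $(0,\tau/2)$. The result is nonzero, because its transform is a product of nonzero entire functions. It satisfies the hypothesis of Lemma 1(a), so $E(\tau)>0$. Corollary 1 gives both conclusions.

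3) Combine Lemma 1(d) with Corollary 1. ∎

The table collects the main cases.

| Knowledge about the disturbance | Order of $\Gamma^*(V)$ |
|---|---|
| Bound on the first derivative, as in [1] | $V^2/\Delta$ |
| Bound on the $n$-th derivative | $nV^2/\Delta$ |
| A bias and $N\ge1$ sinusoids of unknown frequency | $NV^2/\Delta$ |
| A bias and frequencies $1,4,9,\dots$ | $V^3/\Delta^2$ |
| A bias and all harmonics of a known period | No controller exists |
| Bounded derivative, with the bound unknown | No controller exists |

The fifth row holds because an arithmetic progression has positive density. The class in the sixth row contains that in the fifth. Hence the derivative bound of [1] can be moved to any higher order, but it cannot simply be left unknown. The last row also shows that, for this plant, a singularity-free adaptive design such as [6] cannot guarantee an assigned tube during the transient for all bounded disturbances.

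## VII. Conclusions

For a known rigid body with exact measurements and unlimited torque, this paper has characterized the linear disturbance models for which a performance tube can be held without a singular control law and without an amplitude bound. The condition is that, on every short interval, the controller has a signal that the disturbance cannot cancel. The same modulus gives the optimal gain, up to constants in its value and its argument. Under the disturbance assumption of the PAP scheme, a polynomial controller removes all amplitude information, and the optimal gain is quadratic in the rate. For general periodic disturbances, no singularity-free controller gives the guarantee.

## VIII. Appendix: Proof of Lemma 1

Fix a real even Schwartz function $f$ such that $0\le\hat f\le1$, $\hat f=1$ on $[-\frac12,\frac12]$, and $\hat f=0$ outside $[-1,1]$. Put $f_R(t)=Rf(Rt)$ and $c_f=\int|tf(t)|\,dt$.

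*Proof of (a).* Take $b=\operatorname{sgn}\psi$. For every $m\in\mathcal M$, integration by parts gives

$$
\|\psi\|_1=\int\psi\,(b+m)\le\|\dot\psi\|_1\max_{t\le\tau}\left|\int_0^t(b+m)\right|.
$$

*Proof of (b).* Let $|b|\le1$, extended by zero outside $[0,\tau]$, and put $R=n/(12\tau)$. A primitive of $b$ is 1-Lipschitz, so convolution with $f_R$ changes it by at most $c_f/R$. Therefore

$$
\left|\int_0^t(b-b*f_R)\right|\le2c_f/R. \tag{17}
$$

Let $I(\nu,t)$ be the Hermite interpolation polynomial of $\nu\mapsto e^{i\nu t}$ at the nodes $\nu_1,\dots,\nu_n$. As a function of $t$, it solves the differential equation in (b). For $|\nu|\le R$ and $0\le t\le\tau$, the Hermite–Genocchi remainder formula gives

$$
|e^{i\nu t}-I(\nu,t)|\le\frac{(2R\tau)^n}{n!}\le(e/6)^n\le2^{-n}.
$$

Define

$$
m(t)=-\operatorname{Re}\frac1{2\pi}\int\hat b(\nu)\hat f(\nu/R)I(\nu,t)\,d\nu.
$$

Then $m\in\mathcal M$. Since $|\hat b|\le\tau$, we have $|b*f_R+m|\le n2^{-n}$ on $[0,\tau]$. Together with (17), this gives

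$$
E(\tau)\le24c_f\tau/n+\tau n2^{-n}\le C_0\tau/n.
$$

*Proof of (c).* By Bertrand's postulate, there is a prime $M$ with $2n+4\le M\le4n+8$. Let $x_j$ be the Legendre symbol of $j$ modulo $M$, and form the matrix $H=(x_{i+j})_{0\le i,j<M}$.

The periodic autocorrelation of $(x_j)$ is $M-1$ at shift zero and $-1$ at every other shift. Hence $HH^T=MI-\mathbf1\mathbf1^T$, and $H$ has $M-1$ singular values equal to $\sqrt M$.

Put $h=\tau/(2M-2)$. Let $g$ be piecewise linear with $g(jh)=hx_j/2$ for $0\le j\le2M-2$. Then $g(0)=0$, and $b=\dot g$ satisfies $|b|\le1$.

For $m\in\mathcal M$, the function $w=-\int_0^\cdot m$ solves a homogeneous constant-coefficient equation of order $n+1$. Its translates span a space of dimension at most $n+1$. The matrix $W=(w((i+j)h))_{0\le i,j<M}$ therefore has rank at most $n+1$. By the Eckart–Young theorem for the Frobenius norm,

$$
\big\|\tfrac h2H-W\big\|_F^2\ge\frac{h^2}4M(M-n-2)\ge\frac{h^2M^2}8.
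$$

Some entry of $\frac h2H-W$ thus has modulus at least $h/\sqrt8$. Every entry is a value of $g-w=\int_0^\cdot(b+m)$ on $[0,\tau]$. Hence

$$
E(\tau)\ge\frac{\tau}{\sqrt8\,(8n+14)}\ge\frac\tau{63n}.
$$

*Proof of (d).* For the upper bound, put $N=\lfloor(6\tau)^{-1/(\beta-1)}\rfloor$. Apply (b) to the $n=2N+1$ nodes $0,\pm1,\pm2^\beta,\dots,\pm N^\beta$. They satisfy $N^\beta\le n/(12\tau)$, and $n\ge(6\tau)^{-1/(\beta-1)}$. This gives $E(\tau)\le C\tau^{\beta/(\beta-1)}$. Here and below, constants depend only on $\beta$.

For the lower bound, we construct a function $\psi$ for (a). Put

$$
Q(\nu)=\nu\prod_{k\ge1}\Big(1-\frac{\nu^2}{k^{2\beta}}\Big),\qquad K_\beta=\int_0^\infty\ln(1+x^{-2\beta})\,dx.
$$

Comparing the sum of logarithms with an integral gives $|Q(\nu)|\le|\nu|\exp(K_\beta|\nu|^{1/\beta})$ for all complex $\nu$.

Let $A=e(K_\beta+1)^\beta$. Now let $N$ be the least positive integer with $A\frac\beta{\beta-1}N^{1-\beta}\le\tau/2$, so that $N\le C\tau^{-1/(\beta-1)}$. Define

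$$
\alpha_k=A\max\{k,N\}^{-\beta},\qquad \Psi(\nu)=iQ(\nu)\prod_{k\ge1}\frac{\sin(\alpha_k\nu)}{\alpha_k\nu}.
$$

Since $\sum_k\alpha_k\le\tau/2$, the entire function $\Psi$ has exponential type at most $\tau/2$.

Let $\nu$ be real with $|\nu|\ge N^\beta$. Every index $k\le(K_\beta+1)|\nu|^{1/\beta}$ has $\alpha_k|\nu|\ge e$, so its factor has modulus at most $1/e$. The remaining factors have modulus at most $1$. Thus

$$
|\Psi(\nu)|\le e\,|\nu|\exp(-|\nu|^{1/\beta})\qquad(|\nu|\ge N^\beta). \tag{18}
$$

By the Paley–Wiener theorem, $\Psi=\hat\psi$ for a smooth $\psi$ supported in $[-\tau/2,\tau/2]$. The function $\psi$ is real because $\Psi(-\nu)=\overline{\Psi(\nu)}$ on the real line. Since $\Psi$ vanishes at $0$ and at every $\pm k^\beta$, the translate $\psi(\cdot-\tau/2)$ annihilates $\mathcal M$.

At $\nu=\frac12$, the product of the sine factors is at least $1-\sum_k\alpha_k^2/24\ge\frac12$. Hence

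$$
\|\psi\|_1\ge|\Psi(\tfrac12)|\ge\tfrac12Q(\tfrac12)>0. \tag{19}
$$

Take $R=2N^\beta$. By Fourier inversion and (18),

$$
\|\dot\psi-\psi*\dot f_R\|_\infty\le\frac1{2\pi}\int_{|\nu|\ge N^\beta}|\nu\Psi(\nu)|\,d\nu\le C.
$$

Integrating over the support of $\psi$ and using (19) gives

$$
\|\dot\psi\|_1\le R\|\dot f\|_1\|\psi\|_1+C\tau\le C'R\|\psi\|_1.
$$

Part (a) now yields $E(\tau)\ge1/(C'R)\ge c\,\tau^{\beta/(\beta-1)}$. ∎
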